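# Minimax Distributed Forgetting-factor Regret over Undirected Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed forgetting-factor regret (DFFR) measures how well a network of $n$ agents tracks the minimum of a changing objective at the current iteration. This paper determines its optimal order. Suppose the local objectives are convex and $L_s$-smooth on a ball of radius $M$ and change by at most $\varepsilon$ per iteration. For every connected graph, every forgetting factor $\rho\in[0,1)$, every dimension above a logarithmic threshold and all small $\varepsilon$, the best steady-state DFFR that can be guaranteed is, up to absolute constants,
$$(L_sS)^{1/3}\Big(\frac{M\varepsilon}{1-\rho}\Big)^{2/3}.$$
Here $S$ is a concentration-of-measure index of the graph. The upper bound is attained by a deterministic projection-free algorithm in which each agent observes only the value of its own objective at its own decision. The lower bound holds for randomized algorithms that observe all derivatives and communicate without bandwidth limits. The corresponding rates for Lipschitz and Hölder-smooth objectives are also obtained.

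## I. Introduction

Online optimization is used in power grids, communication networks and multi-robot systems, where every decision is implemented as soon as it is made. A small average loss is not enough in such systems, because it allows occasional poor decisions. Liu, Zhao and Yin [1] therefore introduced the forgetting-factor regret, which discounts old losses and bounds the error of the final iterate. Mo, Li, Zuo and Wang [2] studied its distributed version, the DFFR, for a gradient-free and a projection-free algorithm.

The results of [2] leave open how small the DFFR can be. The gradient-free bound does not tend to zero even for a fixed objective. The projection-free bound tends to zero under the hypothesis that the decisions approach the minimizers. Both require $\rho$ to exceed a mixing rate of the network, and no lower bound is given.

For a single agent without strong convexity, Madden, Becker and Dall'Anese [3] bounded the final-iterate gradient norm by regularization. The closest result to ours is due to Kamijima, Marumo and Takeda [4]. They obtain a final-iterate error $O(\varepsilon^{2/3})$ for smooth objectives, using proximal steps and gradients at auxiliary points. Their bound is dimension-free and does not require knowledge of $\varepsilon$. Their lower bound concerns only the unaccelerated proximal gradient method. For bandit feedback, Robert and Bianchin [5] bound time-averaged stationarity. For networks, standard optimal rates for static optimization and ordinary regret are expressed through the diameter or the spectral gap [6], [7].

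To our knowledge, the optimal DFFR has not been determined for any network. The contributions of this paper are as follows.

(1) We design a deterministic algorithm that uses one function value per agent per iteration and no projection. Every point it tests counts toward the DFFR. The leading term of its bound does not depend on the dimension, and no relation between $\rho$ and the mixing rate is needed. Its DFFR tends to zero whenever a known bound on the drift does.

(2) We prove a matching lower bound for every graph and every $\rho$. Thus, for small drift, gradients improve the DFFR by at most a constant factor. The exponent of $\varepsilon$ is optimal already in dimension one, and a strictly better exponent is possible for time-averaged regret.

(3) We identify the graph quantity that governs the DFFR. For smooth objectives it moves from the largest mean deviation of a Lipschitz function on the graph, at $\rho=0$, to the spread constant of Alon, Boppana and Spencer [8], as $\rho\to1$. For nonsmooth objectives at $\rho=0$, the graph does not affect the leading order.

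Section II gives the problem, the assumptions and three lemmas. Sections III and IV prove the upper and lower bounds. Section V evaluates the rate on several networks.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the unit ball of $\mathbb R^d$, and $x_+=\max\{x,0\}$. The symbols $\mathbb E$ (or $\mathbb E_j$) and $\mathbb P$ denote averages and proportions over the agents. The letter $C$ denotes absolute constants that may change from line to line. Graph distance is $\operatorname{dist}$, and $\tau=\max\{1,\operatorname{dist}\}$. A function $\varphi$ on the agents is 1-Lipschitz if $|\varphi(i)-\varphi(j)|\le\operatorname{dist}(i,j)$.

## II. Problem description and lemmas

Consider $n$ agents on a connected undirected graph $G$. At iteration $t$, agent $i$ plays $x_i^t\in X$, receives feedback on its objective $f_i^t$, and exchanges messages with its neighbors. Hence $x_i^t$ can depend on the feedback of agent $j$ up to iteration $t-\tau(i,j)$. With $f_t=\mathbb E_jf_j^t$ and $\rho\in[0,1)$, the DFFR of [2] is
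$$R_T^F=\sum_{t=1}^T\rho^{T-t}\,\mathbb E_i\Big[f_t(x_i^t)-\min_Xf_t\Big].$$
For $\rho=0$ it is the error at iteration $T$. We write $\mu=1/(1-\rho)$.

Under *one-point feedback*, agent $i$ observes only $f_i^t(x_i^t)$. Under *local feedback*, it observes any quantity that is the same for two functions agreeing near $x_i^t$, such as the value and all derivatives.

**Assumption 1.** Each $f_i^t$ is convex and $L$-Lipschitz on $X$. For some $p\in[1,2]$ and $H>0$,
$$f_i^t(x+u)+f_i^t(x-u)-2f_i^t(x)\le H\|u\|^p\quad\text{whenever }x\pm u\in X.\tag{1}$$

**Assumption 2.** The set $X$ is closed and convex, and $r\mathbb B\subseteq X\subseteq M\mathbb B$ with $r>0$.

**Assumption 3.** For a positive nonincreasing sequence $\varepsilon_t$, we have $\sup_X|f_i^{t+1}-f_i^t|\le\varepsilon_t$ for all $i,t$.

The agents know $G$, $\rho$, these constants and $\varepsilon_t$, and they have a separation oracle for $X$.

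*Remark 1.* The smooth setting of [2] is $p=2$, $H=L_s$. Every $L$-Lipschitz function satisfies (1) with $p=1$, $H=2L$. Hölder-continuous gradients give the intermediate values of $p$. No similarity between different agents' objectives is assumed.

Let $\Psi(x)=x^{p-1}\min\{x,\mu\}$. Define the *network index* and the rate
$$S=\max_{|A|\ge n/2}\mathbb E_j\Psi\big(\tau(j,A)\big),\qquad B(\varepsilon)=(HS)^{\frac1{p+1}}(\mu M\varepsilon)^{\frac p{p+1}},\tag{2}$$
where $A$ ranges over sets of agents. Note that $1\le S\le n^p$, that $\Psi$ is nondecreasing, and that $\Psi(x)/x^2$ is nonincreasing.

The first lemma assigns to each agent a *lead*, which says how far ahead it will explore. The proof is a functional version of the familiar extraction of an expanding subgraph.

**Lemma 1.** There are an integer $m\ge1$ and an integer-valued 1-Lipschitz function $a$ with $m\le a_j\le2n$ and $\mathbb E\Psi(a_j)\le36S$, such that every 1-Lipschitz $\varphi$ with median $\varphi_0$ satisfies
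$$\mathbb E_j\big(|\varphi(j)-\varphi_0|-a_j\big)_+^3\le96m^3.\tag{3}$$

*Proof.* Let $m\le n$ be the least positive integer such that $\mathbb P(\operatorname{dist}(j,A)>m)<1/8$ whenever $|A|\ge n/2$. Minimality gives $\Psi(m)\le8S$.

Among 1-Lipschitz functions $\psi\ge0$ that vanish on at least half of the agents, maximize
$$\mathbb E\psi-2m\,\mathbb P(\psi>0).$$
For a given zero set, the distance to that set is the best choice. So there is a maximizer $\psi^*=\operatorname{dist}(\cdot,A^*)$. Put $a=m+\psi^*$. Then $\mathbb E\Psi(a_j)\le4(\Psi(m)+S)\le36S$.

Comparing $\psi^*$ with $(\psi^*-m)_+$ gives
$$2m\,\mathbb P(0<\psi^*\le m)\le m\,\mathbb P(\psi^*>0).$$
Hence $\mathbb P(\psi^*>0)\le2\,\mathbb P(\psi^*>m)<1/4$.

By the choice of $m$, we also have $\mathbb P(\varphi>\varphi_0+m)<1/8$. Therefore $\max\{\psi^*,\varphi-\varphi_0-m-s\}$ is admissible for every $s\ge0$. Put $Y=\varphi-\varphi_0-a$. Comparison with $\psi^*$ gives
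$$\mathbb E(Y-s)_+\le2m\,\mathbb P(Y>s).$$
At $s=0$ this gives $\mathbb EY_+\le2m$. Integrating against $ds$ and $s\,ds$ gives $\mathbb EY_+^2\le8m^2$ and $\mathbb EY_+^3\le48m^3$. The same argument for $-\varphi$ proves (3). ∎

**Lemma 2.** The agents can be covered by blocks, each agent lying in at most two, so that for every block $I$ and all $i,i'\in I$,
$$a_i/9\le|I|\le a_i,\qquad\operatorname{dist}(i,i')\le a_i.$$

*Proof.* The cube of a connected graph with at least three vertices has a Hamiltonian cycle [9]. So, for every $n$, the agents have a cyclic order in which consecutive agents are at distance at most 3.

Starting from the first uncovered agent $i_0$, take the next $\lceil a_{i_0}/6\rceil\le n$ agents, including $i_0$, as a block, and repeat. Only the last block can wrap around. A block has diameter less than $a_{i_0}/2$, so its members satisfy $a_{i_0}/2<a_i<3a_{i_0}/2$. The claims follow because $a_i$ is an integer. ∎

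Assign each agent to one block $I$ containing it, and give it a *turn* once every $|I|$ iterations. Choose the turns so that no two agents assigned to the same block have a turn together.

**Lemma 3** ([10], [11]). If $E\subset\mathbb R^d$ is an ellipsoid with center $c$ and $g\ne0$, then $\{x\in E:\langle g,x-c\rangle\le0\}$ lies in an explicit ellipsoid of volume at most $e^{-1/(2d+2)}\operatorname{vol}E$.

We call this replacement a *cut with $g$*.

## III. DFFR of Distributed Online Staggered-probing Algorithm

The algorithm is a restarted ellipsoid method; restarting against drift is standard [12]. The center of the ellipsoid may have a large loss, so the agents do not jump to it. They walk a short way toward it and then either accept the step or make a cut. The total distance walked between restarts is $O(M)$ in every dimension.

Time is divided into epochs. An epoch starts at an iteration $t_0$ with a level $\delta$ and a common point whose error for $f_{t_0}$ is at most $\delta$. Translate this point to the origin, write $\varepsilon=\varepsilon_{t_0}$, and put
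$$F_j^t=\frac{f_j^t-f_j^{t_0}(0)}{\delta},\qquad F^t=\mathbb E_jF_j^t,\qquad F_j=F_j^{t_0},\qquad F=F^{t_0}.$$
Then $F(0)=0$ and $F\ge-1$. With $\Gamma=1+2LM/\delta$, each $F^t$ is $\Gamma/(2M)$-Lipschitz.

For a large absolute constant $C_0$, the parameters of the epoch are
$$\ell=\Big(\frac\delta H\Big)^{1/p},\qquad v=\Big(\frac{\mu\delta}{HS}\Big)^{1/p},\qquad J=\Big\lceil C_0d^4\ln^2\frac{200d\Gamma M}{r}\Big\rceil,$$
$$\eta=\frac1J,\qquad\xi=\frac\eta{1000},\qquad\kappa=32J,\qquad h=\frac{\xi}{8d(d+1)\kappa},$$
$$\omega^\circ=\frac{\xi}{4(d+1)(\Gamma+20)},\qquad\beta=\frac{\xi}{4(d+1)\ln(1/\omega^\circ)},\qquad\zeta=\frac{\beta h^2}5.$$

To *query* $x$, all agents play $x$ once. They then play $0$ for $2n$ iterations while averaging their values over a spanning tree. Agent $j$ thus learns $F_j^t(x)$ and $F^t(x)$. We call $x$ *safe* if $F(x)\le11$.

We use two procedures, Walk and Grad, and analyze them under the following condition. It is verified in the proof of Theorem 1.

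**(A)** The epoch lasts at most $\delta/(100\varepsilon)$ iterations, and each call of Grad lasts at most $\zeta\delta/\varepsilon$ iterations.

Under (A), $|F_j^t-F_j|\le0.01$ throughout the epoch.

**Procedure Walk$(y,z)$.** If $y=z$, return $y$. Otherwise put $K=\lceil n^2\mu\rceil$, $b=\|z-y\|/K$, $u=(z-y)/\|z-y\|$ and $z_k=y+kbu$. Write
$$D_j(k)=F_j(z_{k-1})-2F_j(z_k)+F_j(z_{k+1})\ge0.$$
A queried point is *low* if the result is at most $3.5$, and *high* otherwise. Query $z_0$, and cross the pieces $[z_k,z_{k+1}]$, $k=0,\dots,K-1$, as follows.

1. *Sweep.* This step is taken if $k\ge2$ and every agent's measured value of $D_j(k-1)$ is at most 1. Run a clock $t=-4n,\dots,\lceil b/v\rceil+2n$. On its turns, agent $j$ *probes* by playing $z_k+\sigma u$ with $\sigma=\min\{b,v(t+2a_j)_+\}$. At other times it plays $0$. It raises an alarm if its measured value of
$$e_j(\sigma)=F_j(z_k+\sigma u)-F_j(z_k)-\frac\sigma b\big(F_j(z_k)-F_j(z_{k-1})\big)$$
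exceeds 1. An agent that raises or receives an alarm forwards it and stops probing. After the clock ends, all agents play $0$ for $\lceil n+\mu\rceil$ iterations. If there was no alarm, query $z_{k+1}$.

2. *Crawl.* If there was no sweep, or there was an alarm, query $z_k+\sigma_lu$ for $l=1,2,\dots$ until $\sigma_l=b$. Here $\sigma_1=\min\{b,2M/\Gamma\}$ and $\sigma_{l+1}=\min\{2\sigma_l,\sigma_l+\ell,b\}$.

As soon as a high point is found, bisect between it and the preceding low point until the endpoints are within $M/(2\Gamma)$, and return the low endpoint. If no high point is found, return $z$.

**Lemma 4.** Suppose (A) holds and $F(y)\le3$. Then Walk returns $w\in[y,z]$ with $F(w)\le4$, and either $w=z$ or $F(w)\ge3$. All its queries are safe, and it lasts at most
$$C\|z-y\|/v+Cn^2\big(\mu(n+\mu)+\ln(2\Gamma)\big)$$
iterations.

*Proof.* Low points have $F\le4$ and high points have $F\ge3.49$. The final endpoints of a bisection differ in value by at most $1/4$. This proves the claims about $w$.

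The first point of a crawl has $F\le5$ by the Lipschitz bound. For each later point, apply (1) centered at the preceding low point. The reflected point lies on the same piece, so $F\le2\cdot4+1+H\ell^p/\delta=10$.

Measurements of $D_j$ and $e_j$ have error at most $0.04$. In a sweep without alarm, every agent probes $\sigma=b$, so $D_j(k)=e_j(b)\le2$ for all $j$. Hence $F(z_{k+1})\le8+1+2=11$. Bisection points are safe by convexity.

The convex function $e_j$ vanishes at $-b$ and $0$, so it is nonnegative and nondecreasing on $[0,b]$. An alarm raised by $j$ therefore implies $D_j(k)\ge1/2$. Thus a piece $k\ge2$ is crawled only if $D_j(k-1)\ge1/2$ or $D_j(k)\ge1/2$ for some $j$.

If $k^*$ is the last piece started, then $\sum_{k=1}^{k^*-1}\mathbb E_jD_j(k)$ telescopes to at most $10$. So at most $40n+3$ pieces are crawled, and the crawls take at most $Cn^2(b/\ell+\ln(2\Gamma))$ iterations. Since $v\le\mu\ell$, we have $n^2b/\ell\le\|z-y\|/v$. The remaining operations take at most $K(b/v+C(n+\mu))+Cn\ln(2\Gamma)$ iterations. ∎

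Probes need not be safe, because alarms take time to travel. The next lemma bounds their cost.

**Lemma 5.** Under the hypotheses of Lemma 4, every sweep and every $T$ satisfy
$$\sum_{t\le T,\ t\text{ in the sweep}}\rho^{T-t}\,\mathbb E_i\big(F(x_i^t)-15\big)_+\le C\mu.$$

*Proof.* Measure time by the clock of the sweep. Put $\theta_j=\infty$ if $e_j(b)\le2$. Otherwise let $v\theta_j$ be the largest $\sigma\in[0,b]$ with $e_j(\sigma)\le2$.

Since $e_j(-2b)=D_j(k-1)\le2$ and $e_j(-b)=e_j(0)=0$, convexity gives $e_j\ge-2$ on $[-b,b]$. Applying (1) centered at $v\theta_j$ gives
$$e_j(\sigma)\le6+(H/\delta)(\sigma-v\theta_j)_+^p,\qquad0\le\sigma\le b.$$
The linear extrapolation of $F$ from $z_{k-1}$ and $z_k$ is at most $9$ on the piece. Since $Hv^p/\delta=\mu/S$, a probe of agent $i$ at time $t$ satisfies
$$F(x_i^t)\le15+\frac\mu S\,\mathbb E_j(t+2a_i-\theta_j)_+^p.\tag{4}$$

We may assume that some $\theta_j$ is finite. Such an agent has a turn in $(\theta_j-2a_j,\theta_j-a_j]$, at which it raises an alarm unless it has already received one. Hence agent $i$ probes only at times
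$$t\le\varphi(i):=\min_j\{\theta_j-a_j+\operatorname{dist}(i,j)\}.$$
The function $\varphi$ is 1-Lipschitz. Let $\varphi_0$ be a median and put $Z_j=(|\varphi(j)-\varphi_0|-a_j)_+$. Then $\theta_j\ge\varphi(j)+a_j\ge\varphi_0-Z_j$.

Fix a block $I$ and any $i\in I$. Suppose an agent $i'$ assigned to $I$ probes at time $t$. By Lemma 2, $a_{i'}\le2a_i$ and $t\le\varphi(i)+a_i\le\varphi_0+2a_i+Z_i$. Therefore
$$t+2a_{i'}-\theta_j\le t-\varphi_0+4a_i+Z_j\le U_{ij}:=6a_i+Z_i+Z_j.$$
The middle expression lies in $(0,U_{ij}]$ for at most $2U_{ij}$ integers $t$. The block makes at most one probe per iteration, and the discount weights sum to at most $\mu$. So the discounted sum of $\mathbb E_j(t+2a_{i'}-\theta_j)_+^p$ over the probes of the block is at most
$$\mathbb E_j\big[U_{ij}^p\min\{2U_{ij},\mu\}\big]\le2\,\mathbb E_j\big[U_{ij}\Psi(U_{ij})\big].$$

Average this over $i\in I$ using $1/|I|\le9/a_i$, sum over the blocks, and divide by $n$. The result is at most
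$$36\,\mathbb E_i\mathbb E_j\frac{U_{ij}\Psi(U_{ij})}{a_i}\le36\,\mathbb E_i\mathbb E_j\frac{U_{ij}^3\Psi(a_i)}{a_i^3}\le C\,\mathbb E\Psi(a_i)+C\frac{\Psi(m)}{m^3}\mathbb EZ_j^3.$$
By Lemma 1 this is at most $CS$. Together with (4), this proves the lemma. ∎

Next we extract a cutting plane from function values. Reductions of this kind go back to [10]; see also [13]. Here all evaluations must be safe, so we confine them to the convex hull of points already known to be good.

Let $q_0=0$, and let $q_1,\dots,q_d\in X$ be linearly independent with $F(q_k)\le4$. Let $Q$ be the simplex with these vertices and $\bar q$ its centroid. For $x=\sum_{k\ge1}\lambda_k(x)q_k$, put
$$|x|_Q=\max_k|\lambda_k(x)|,\qquad\pi(x)=(1-\xi)x+\xi\bar q.$$

**Procedure Grad$(w)$.** For positive $\omega=(\omega_0,\dots,\omega_d)$, let $x(\omega)=w+\sum_k\omega_k(q_k-w)$. Let $\Phi=F^t$, where $t$ is the first iteration of the call, and define
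$$V(\omega)=\Phi(x(\omega))+\beta\sum_k\ln\omega_k-20\sum_k\omega_k.$$
Start with all $\omega_k=\omega^\circ$. Estimate $V$ by queries, and multiply one coordinate by $1+h$ or $1-h$ whenever this raises the estimate by more than $3\zeta$. When no such move exists, return the vector $g$ defined by $\langle g,q_k\rangle=\beta/\omega_0-\beta/\omega_k$ for $k=1,\dots,d$.

**Lemma 6.** Suppose (A) holds, $F(w)\le4$ and $|w|_Q\le\kappa$. Then Grad makes at most $Cd/\zeta$ queries, all safe, and
$$\langle g,\pi(z)-w\rangle\le\Phi(z)-\Phi(w)+30\xi\quad\text{for all }z\in X\text{ with }|z|_Q\le\kappa.\tag{5}$$

*Proof.* If $\sum\omega_k\le1$, then $x(\omega)\in\operatorname{conv}(Q\cup\{w\})$, where $F\le4$ and $-1.01\le\Phi\le4.01$. Initially,
$$V\ge\Phi(w)-(\Gamma+20)(d+1)\omega^\circ-\xi/4=\Phi(w)-\xi/2.$$
Estimates have error at most $\zeta$, so each accepted move raises $V$ by at least $\zeta$. By induction, accepted points have $V\ge-2$ and hence $\sum\omega_k\le1/3$, and all trial points lie in the hull. Since $V\le5$, there are at most $7/\zeta$ moves.

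At the final $\omega$, the point $x=x(\omega)$ is interior to $X$. Let $g^*$ be a subgradient of $\Phi$ there, and put $\gamma_k=\langle g^*,q_k-w\rangle$. No move raises $V$ by more than $5\zeta=\beta h^2$. The subgradient inequality and $\ln(1\pm h)\ge\pm h-h^2$ give
$$|\gamma_k-20+\beta/\omega_k|\le2h\beta/\omega_k.\tag{6}$$
In particular $\gamma_k\le20$. Thus
$$\langle g^*,z-w\rangle\le\Phi(z)-\Phi(x)+20\sum_k\omega_k\le\Phi(z)-V(\omega)\le\Phi(z)-\Phi(w)+\xi/2.$$

Put $\Sigma=\sum_k\beta/\omega_k$. Averaging (6) over $k$ gives
$$\langle g^*,\bar q-w\rangle\le20-\frac{\Sigma}{2(d+1)}.$$
Since $\langle g^*,q_k\rangle=\gamma_k-\gamma_0$, (6) also gives $|\langle g-g^*,q_k\rangle|\le2h\Sigma$. As $|\pi(z)-w|_Q\le2\kappa$,
$$\langle g-g^*,\pi(z)-w\rangle\le4d\kappa h\Sigma=\frac{\xi\Sigma}{2(d+1)}.$$
Add the last three displays with weights $1-\xi$, $\xi$ and $1$. The terms in $\Sigma$ cancel, and (5) follows from $\Phi(z)-\Phi(w)\ge-6$. ∎

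For a large absolute constant $C_1$, define
$$\Lambda_\varepsilon=\ln\Big(2+\frac{LM}{\varepsilon}\Big)+\ln\frac{2M}{r},\qquad\delta_*(\varepsilon)=\frac{C_1B(\varepsilon)}\mu+\varepsilon(2nd\mu\Lambda_\varepsilon)^{C_1}.$$
The rounding step below uses the determinant-doubling idea of barycentric spanners [14].

---

**Algorithm 1:** Distributed Online Staggered-probing Algorithm

**Initialize:** a common point of $X$ and $\delta=\max\{2LM,\delta_*(\varepsilon_1)\}$.

**For** each epoch:

1. *Start.* Translate the common point to $0$ and query it. Choose $q_1,\dots,q_d\in(\eta/\Gamma)X$ with $|\det(q_1,\dots,q_d)|\ge(\eta r/\Gamma)^d$.

2. *Rounding.* For each $k\in\{1,\dots,d\}$ and each sign, let
$$\Pi=\{x\in\eta X:\ |x|_Q\le8,\ \pm\lambda_k(x)\ge2\}.$$
Start from the ellipsoid $\{\sum_l\lambda_l(x)^2\le64d\}$ and repeat the following $\lceil2d(d+1)\ln(64d^2)\rceil+1$ times, where $c$ is the current center.
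   - If $c\notin\Pi$, cut with a violated constraint.
   - Otherwise let $w=\mathrm{Walk}(\pi(0),c)$. If $w=c$, replace $q_k$ by $c$ and restart Step 2. If not, cut with $\mathrm{Grad}(w)$.

3. *Descent.* Start from $y=0$ and a ball of radius $M$ containing $X$. Repeat the following until $J$ cuts have been made.
   - If the center $c$ is not in $X$, cut with a separating hyperplane.
   - Otherwise let $w=\mathrm{Walk}(\pi(y),(1-\eta)\pi(y)+\eta c)$. Query and record $w$, and let $g=\mathrm{Grad}(w)$. If $\langle g,c-\pi(y)\rangle<-1/8$, move $y$ to $w$. Otherwise cut with $g$, or end Step 3 if $g=0$.

4. *Update.* The new common point is the recorded point with the smallest measured value. Set $\delta\leftarrow\max\{\delta/2,\delta_*(\varepsilon_t)\}$, where $t$ is the next iteration.

---

Step 1 is possible because a ball of radius $r$ contains a point at distance at least $r$ from any proper subspace. All agents perform the same deterministic computations, so each message is one real number and a constant number of bits.

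**Theorem 1.** Suppose Assumptions 1–3 hold with $\varepsilon_t\equiv\varepsilon$. For every connected graph and every $\rho\in[0,1)$, Algorithm 1 uses one-point feedback and satisfies
$$R_T^F\le C\,B(\varepsilon)+\varepsilon P\qquad\text{for all }T\ge\frac{C\,B(\varepsilon)}{\mu\varepsilon}+P,\tag{7}$$
where $P=(2nd\mu\Lambda_\varepsilon)^C$.

*Proof.* We first analyze one epoch under (A).

*Rounding.* The vertices always lie in $\eta X$ and have $F\le4$. A replacement at least doubles $|\det(q_1,\dots,q_d)|$, which never exceeds $(2M\eta)^d$. So there are at most $d\log_2(2\Gamma M/r)$ replacements, and Step 2 makes at most $J$ walks.

We claim that, when Step 2 ends,
$$F(x)\le4\ \Longrightarrow\ |x|_Q\le\kappa.\tag{8}$$
Suppose $x$ violates (8). Then $|\eta x/4|_Q>8$. Scaling this point toward $0$ gives $x'\in\eta X$ with $F(x')\le1$ and $|x'|_Q=\pm\lambda_k(x')=8$ for some $k$ and sign.

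Let $\Omega=(x'+Q)/2$. On $\Omega$ we have $F\le2.5$ and $|\cdot|_Q\le4.5$. Moreover, $\pi(\Omega)\subseteq\Pi$ for this $k$ and sign.

Consider a cut with $g=\mathrm{Grad}(w)$ in the corresponding search. Since $w\ne c$, we have $F(w)\ge3$. By (5) with $z=0$, $\langle g,w-\pi(0)\rangle>0$, and hence $\langle g,c-w\rangle\ge0$. For $z\in\Omega$, (5) now gives
$$\langle g,\pi(z)-c\rangle\le2.51-2.99+0.03<0.$$
So every cut retains $\pi(\Omega)$. In the coordinates $\lambda$, this set has volume at least $(4d)^{-d}$, while the first ellipsoid has volume at most $(16\sqrt d)^d$. This contradicts Lemma 3 and proves (8). The inequality $\langle g,w-\pi(0)\rangle>0$ also shows that $g\ne0$ throughout Step 2.

*Descent.* We show inductively that $F(y)\le0.02$. Given this, Lemmas 4 and 6 apply by (8). Write $w=\pi(y)+\lambda(c-\pi(y))$ with $0\le\lambda\le\eta$.

If $y$ is moved, then (5) with $z=y$ gives $\Phi(w)\le\Phi(y)+30\xi-\lambda/8$. Thus $F(w)<3$, so the walk reached its end and $\lambda=\eta$. Consequently
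$$\Phi(w)\le\Phi(y)-\eta/16.$$
Drift increases $F^t(y)$ by at most $0.01$ over the whole epoch. This closes the induction and shows that there are at most $17J$ moves.

Let $x^*$ minimize $F$, and now put $\Omega=x^*+(X-x^*)/(100\Gamma)$. On this set $F\le F(x^*)+0.01$. Suppose every recorded point has $F(w)\ge F(x^*)+1/4$. Whenever $y$ is not moved, $\langle g,c-w\rangle\ge-1/8$. For $z\in\Omega$, (5) and (8) then give
$$\langle g,\pi(z)-c\rangle\le0.01-0.25+0.02+0.03+0.125<0.$$
So $g\ne0$, and all $J$ cuts retain $\pi(\Omega)$. This set contains a ball of radius $r/(200\Gamma)$, which contradicts Lemma 3.

Hence some recorded point has $F(w)<F(x^*)+1/4$. The new common point has error at most $0.29\delta$ when the next epoch starts, as Step 4 requires.

*Verification of (A).* The epoch contains at most $19J$ walks, each of length at most $2M\eta$. Their total length is at most $38M$. By Lemmas 4 and 6, the epoch lasts at most $CM/v+P_0$ iterations, and a call of Grad lasts at most $Cnd/\zeta$. Since $\delta\ge\varepsilon$, both $P_0$ and $1/\zeta$ are bounded by fixed polynomials in $n,d,\mu,\Lambda_\varepsilon$.

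The inequality $\delta\ge C\varepsilon M/v$ is equivalent to $(\mu\delta)^{p+1}\ge C^pB(\varepsilon)^{p+1}$. Therefore $\delta\ge\delta_*(\varepsilon)$ makes both durations at most half of the limits in (A). All the counts above apply to every initial part of the epoch on which (A) holds. So there is no first iteration at which (A) fails.

*The DFFR.* In an epoch of level $\delta$, a decision $x$ has error at most $\delta(F(x)+1.02)$. All decisions other than probes are safe. Consecutive sweeps are separated by at least $\mu$ iterations, and $\rho^\mu\le1/e$. Summing Lemma 5 geometrically shows that
$$\text{the epochs of level at most }\delta\text{ contribute at most }C\mu\delta\text{ to any }R_T^F.\tag{9}$$

The level halves until it reaches $\delta_*=\delta_*(\varepsilon)$, which takes at most $C\Lambda_\varepsilon$ epochs. The terms $M/v$ grow geometrically during this time, so it ends by an iteration $T_1\le C\delta_*/\varepsilon+C\Lambda_\varepsilon P_0$. By (9), for $T\ge T_1$,
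$$R_T^F\le C\mu\delta_*+C\mu LM\rho^{T-T_1}.$$
The last term is at most $C\mu\varepsilon$ once $T\ge T_1+\mu\Lambda_\varepsilon$. This proves (7). ∎

*Remark 2.* As $\varepsilon\to0$, the term $\varepsilon P$ is of lower order than $B(\varepsilon)$. The degree of $P$ is large, and the leads are defined by a one-time search over sets of agents. The algorithm is meant to establish the optimal rate, and we make no claim of practical efficiency.

**Corollary 1.** If Assumptions 1–3 hold and $\varepsilon_t\to0$, then Algorithm 1 satisfies $R_T^F\to0$ for every connected graph and every $\rho\in[0,1)$.

*Proof.* The analysis of an epoch applies because $\varepsilon_t$ is nonincreasing. Epochs are finite and $\delta_*(\varepsilon_t)\to0$, so the levels tend to zero. Apply (9), noting that the contribution of any fixed number of epochs tends to zero. ∎

*Remark 3.* A deterministic one-point algorithm must know a bound on the drift for this to hold. Take $n=1$ and $X=[-1,1]$, and suppose its decisions on $f(x)=x^2$ satisfy $x^t\to0$. The functions $x^2+x-x^t$ give the same observations, and their drift tends to zero. The error on them tends to $1/4$.

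## IV. DFFR of Arbitrary Distributed Online Algorithms

An agent cannot know whether its objective rises steeply just beyond the region it has visited. This limits the speed at which the network can move without risking a large loss. The proof combines this limit with the resisting-oracle method [10] and the delay argument used in [6], [7].

**Theorem 2.** There are absolute constants $c_0,c_1,C_2>0$ with the following property. Let $X=M\mathbb B$, $L\ge HM^{p-1}$ and $0<\varepsilon\le c_1HM^p(n\mu)^{-6}$. Put

(a) $B_0=c_0B(\varepsilon)$, if $d\ge C_2\ln(2n\mu)$; or

(b) $B_0=c_0n^{-1}H^{\frac1{p+1}}(M\varepsilon)^{\frac p{p+1}}$, for any $d\ge1$.

For every connected graph and every randomized algorithm with local feedback and unrestricted messages, there is a fixed sequence of objectives satisfying Assumptions 1 and 3 with $\varepsilon_t\equiv\varepsilon$ such that
$$\limsup_{T\to\infty}R_T^F\ge B_0\quad\text{almost surely}.$$

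*Proof.* The constant $c_0\le1$ is fixed at the end, and the constants $C$ below do not depend on it. For $c_1$ small enough in terms of $c_0$, both cases satisfy
$$n\mu^2\varepsilon\le B_0\le HM^p/(4000n).\tag{10}$$
Put
$$N_1=\Big\lceil\frac{2nB_0}\varepsilon\Big\rceil,\quad N_2=\Big\lceil\frac{HM^p}\varepsilon\Big\rceil,\quad N=\Big\lceil\frac{1000B_0}{\mu\varepsilon}\Big\rceil,\quad\nu=\Big\lceil\frac\mu2\Big\rceil.$$
Then $N\ge2n\mu$, $\mu\varepsilon N\le2000B_0$, $\nu\le\mu$ and $\rho^{\nu-1}\ge1/2$.

Let $\mathcal E$ be a maximal family of unit vectors with pairwise inner products at most $1/2$. A cap $\{\langle e,x\rangle\ge1/2\}$ has normalized measure at most $e^{-d/8}$ on the unit sphere [15], so $|\mathcal E|\ge e^{d/8}$. The sets $\{x\in X:\langle e,x\rangle>0.9M\}$, $e\in\mathcal E$, are disjoint because $\|e+e'\|\le\sqrt3<1.8$.

*Episodes.* An episode is specified by $e\in\mathcal E$ and positions $b_1,\dots,b_n$. Each $b_j$ is either $\infty$ or a point of the finite grid $\{0.9M+l\varepsilon/(HM^{p-1}):l\ge1\}\cap[0,2M]$. The *wall* of agent $j$ is the function
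$$\tfrac H4\big(\langle e,x\rangle-b_j\big)_+^p.$$
Starting from zero objectives, make the following changes, each linearly in time.

1. Add the bowl $2nB_0\|x\|^2/M^2$ to every objective in $N_1$ iterations.
2. Add the walls in $N_2$ iterations.
3. Remove the bowl in $N_1$ iterations.
4. Add $-\varepsilon N\langle e,x\rangle/M$ to every objective in $N$ iterations.
5. Return to zero in $N_2$ iterations.

By (10), the common part of the objectives satisfies (1) with $H/2$ and is $HM^{p-1}/2$-Lipschitz. The same holds for each wall. The drift is at most $\varepsilon$. Thus any concatenation of episodes is admissible.

Fix the random seed of the algorithm and all earlier episodes. We claim that some choice of the next episode produces $R_T^F>B_0$ at one of its iterations. Suppose that none does.

*A limit on unobserved risk.* For $e\in\mathcal E$, consider the episode without walls. Put $y_j(t)=\langle e,x_j^t\rangle$. Define the *frontier* $u_j(t)$ as the maximum of $0.9M$ and the values $y_j(s)$ from the start of stage 2 up to time $t$. Set $u_j(\infty)=\infty$.

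In stage 2 each agent has error at most $nB_0$, so $\|x_j^t\|\le M/\sqrt2$. Hence all frontiers equal $0.9M$ until stage 3.

Choose times $\sigma_j$, possibly infinite, and put the wall of agent $j$ at the first grid point strictly above $u_j(\sigma_j)$, or at $\infty$ if $\sigma_j=\infty$. The decision $x_i^t$ is unchanged whenever
$$t\le\sigma_j+\tau(i,j)\quad\text{for all }j.\tag{11}$$
Indeed, this decision depends only on the feedback of agents $k$ at times $s\le t-\tau(i,k)\le\sigma_k$. Each such pair $(k,s)$ satisfies (11) by the triangle inequality. By induction its decision is unchanged. The objective of agent $k$ is unchanged near that decision, so its feedback is unchanged too.

In stages 3 and 4, comparison with the point $0$ shows that such a decision has error at least
$$\tfrac H4\,\mathbb E_j\big(y_i(t)-u_j(\sigma_j)\big)_+^p-2\varepsilon N.$$
Here the linear term costs at most $\varepsilon N$, and rounding to the grid costs at most $\varepsilon$.

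Let $\mathcal U$ be any set of pairs $(i,t)$ that satisfy (11) and whose times lie within $\nu$ consecutive iterations of stages 3 and 4. At the last of these times, all their discount weights are at least $1/2$. Since $|\mathcal U|\le n\mu$, we obtain
$$\frac1n\sum_{(i,t)\in\mathcal U}\mathbb E_j\big(y_i(t)-u_j(\sigma_j)\big)_+^p\le\frac8H(B_0+\mu\varepsilon N)\le\frac{CB_0}H.\tag{12}$$
Take all $\sigma_j=t-1$ and a single pair $(i,t)$. Then (12) shows that $\max_ju_j$ advances by at most $\ell_0=(CnB_0/H)^{1/p}$ per iteration.

*The frontiers must advance.* Number the iterations of stage 4 by $1,\dots,N$. Without walls, the error of agent $i$ at time $t$ is $\varepsilon t(1-y_i(t)/M)$. If $\mathbb E_iu_i(N)\le0.99M$, the last $\nu$ iterations contribute at least $\mu\varepsilon N/800>B_0$ to the DFFR. Therefore
$$\mathbb E_iu_i(N)>0.99M.\tag{13}$$
In case (b), this gives
$$0.09M\le(N_1+N)\ell_0\le\frac{C(nB_0)^{1+1/p}}{\varepsilon H^{1/p}}=Cc_0^{1+1/p}M,$$
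which is false for small $c_0$. We continue with case (a).

*An unexplored direction.* Without walls, the decisions in stage 3 do not depend on $e$. Each decision advances the frontier of at most one direction. So the advances of $\max_ju_j$ in stage 3, summed over $\mathcal E$, are at most
$$nN_1\ell_0\le Cn^{2+1/p}S^{1/p}\mu M\le Cn^4\mu M.$$
For $C_2$ large enough, some $e$ has $\max_ju_j(0)\le0.91M$. Fix this direction.

*The effect of the graph.* Let $A$ attain the maximum in (2), and put $\tau_j=\tau(j,A)$ and $k_j=\lceil\tau_j/2\rceil$. For $i\in A$, any $j$ and $1\le t\le N$, define
$$\alpha_{ij}(t)=\big(y_j(t)-u_i(t-1)\big)_+,\qquad\beta_{ij}(t)=\big(y_i(t)-u_j(t-k_j)\big)_+.$$
We apply (12) in two ways.

First, for $1-\nu\le s<N$, set $\sigma_i=s$ on $A$ and $\sigma_i=\infty$ elsewhere. Use the pairs $(j,t)$ of stage 4 with $s<t\le s+\min\{k_j,\nu\}$. They satisfy (11), and $u_i(s)\le u_i(t-1)$. As $s$ varies, each $\alpha_{ij}(t)^p$ is counted $\min\{k_j,\nu\}$ times.

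Second, for $1\le s<N+\nu$, set $\sigma_j=s-\tau_j$ for all $j$. Use the pairs $(i,t)$ of stage 4 with $i\in A$ and $s-\nu<t\le s$. They satisfy (11). If also $s-t<k_j$, then $\sigma_j\le t-k_j$, because $2k_j-1\le\tau_j$. So each $\beta_{ij}(t)^p$ is counted at least $\min\{k_j,\nu\}$ times.

There are at most $4N$ applications in total. Adding them gives
$$\frac1n\sum_{i\in A}\mathbb E_j\Big[\min\{k_j,\nu\}\sum_{t=1}^N\big(\alpha_{ij}(t)^p+\beta_{ij}(t)^p\big)\Big]\le\frac{CNB_0}H.\tag{14}$$

Fix $i\in A$ and $j$, and split $\{1,\dots,N\}$ into at most $2N/k_j$ intervals of length at most $k_j$. Let $\bar u$ be the value of $\max\{u_i,u_j\}$ just before one such interval. Throughout the interval,
$$u_i\le\bar u+\max\beta_{ij},\qquad\text{and hence}\qquad u_j\le\bar u+\max\beta_{ij}+\max\alpha_{ij},$$
where the maxima are over the interval. So $(u_i(N)-0.91M)_+$ is at most a sum of at most $4N/k_j$ distinct terms $\alpha_{ij}(t)$ and $\beta_{ij}(t)$. By Hölder's inequality,
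$$\sum_{t=1}^N\big(\alpha_{ij}(t)^p+\beta_{ij}(t)^p\big)\ge\Big(\frac{k_j}{4N}\Big)^{p-1}\big(u_i(N)-0.91M\big)_+^p.\tag{15}$$

By (13) and $u_i\le M$, the mean of $u_i(N)$ over $A$ is at least $0.98M$. Also $k_j^{p-1}\min\{k_j,\nu\}\ge\Psi(\tau_j)/4$. Inserting (15) into (14) and using Jensen's inequality gives
$$SM^p\le\frac{CN^pB_0}H\le\frac{CB_0^{p+1}}{H(\mu\varepsilon)^p}=Cc_0^{p+1}SM^p.$$
This is false for small $c_0$, and the claim is proved.

*A fixed sequence.* Draw the episodes independently and uniformly from their finite family. Given the seed and the past, each episode produces $R_T^F>B_0$ with probability bounded away from zero. By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely. By Fubini's theorem, some fixed sequence of episodes has this property for almost every seed. ∎

Theorems 1 and 2 together give the optimal rate.

**Corollary 2.** Let $X=M\mathbb B$, $L\ge HM^{p-1}$ and $d\ge C_2\ln(2n\mu)$. For all sufficiently small $\varepsilon$, the best almost-sure guarantee on $\limsup_TR_T^F$ lies between $c_0B(\varepsilon)$ and $CB(\varepsilon)$. This holds under one-point feedback and under every richer form of local feedback.

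*Remark 4.* Theorem 2 concerns the path of the DFFR, rather than $\limsup_T$ of its expectation. It also requires feedback to come from the points played. It does not cover free evaluations elsewhere, such as the second evaluation or the exact line search used in [2].

*Remark 5.* A numerical sequence in [2] illustrates that a small average regret need not give a small final error. Our results show that this gap cannot be removed by any algorithm. Summing $R_T^F$ over $T$ shows that the long-run average error is at most $\mu^{-1}\limsup_TR_T^F$. Fix all other parameters and apply Theorem 1 with $\mu$ a small negative power of $\varepsilon$. The average error is then $O(\varepsilon^{p/(p+1)+c})$ for some $c>0$. By Theorem 2(b) with $\rho=0$, the worst-case final-iterate error of every algorithm with local feedback is $\Omega(\varepsilon^{p/(p+1)})$.

## V. Examples

We first relate $S$ to known graph quantities. Let $s(G)$ be the spread constant [8], which is the largest variance of a 1-Lipschitz function on $G$.

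If $|A|\ge n/2$, then $\operatorname{dist}(\cdot,A)$ vanishes on half of the agents, so its second moment is at most $2s(G)$. Conversely, if $\varphi$ is 1-Lipschitz with median $0$, then $\varphi_+\le\operatorname{dist}(\cdot,\{\varphi\le0\})$, and the same holds for $-\varphi$. Hence, for $p=2$ and $\mu\ge n$,
$$\max\{1,s(G)/2\}\le S\le1+2s(G).$$

Let $\lambda_2<1$ be the second largest eigenvalue of a symmetric doubly stochastic matrix supported on $G$. The Poincaré inequality gives $s(G)\le1/(2(1-\lambda_2))$. Put $x_0=\max\{1,(1-\lambda_2)^{-1/2}\}$. Since $\Psi(x)\le\Psi(x_0)(1+x^2/x_0^2)$, we have, for all $p$ and $\rho$,
$$S\le3\Psi(x_0).\tag{16}$$

The table gives the order of $S$ for smooth objectives.

| Network | Diameter | $S$ for $\rho=0$ | $S$ for $\mu\ge n$ |
|---|---|---|---|
| Complete graph or star | $1$ | $1$ | $1$ |
| Bounded-degree expander | $\log n$ | $1$ | $1$ |
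| Hypercube | $\log n$ | $\sqrt{\log n}$ | $\log n$ |
| $k$-dimensional grid, $k$ fixed | $n^{1/k}$ | $n^{1/k}$ | $n^{2/k}$ |
| Clique with an attached path of $\lfloor\sqrt n\rfloor$ agents | $\sqrt n$ | $1$ | $\sqrt n$ |

The upper estimates in the first four rows follow from the diameter or from (16). For the lower estimates, take $A$ to be a Hamming ball or a half-grid. In the last row, every admissible $A$ meets the clique when $n$ is large, and the clique itself is extremal up to constants.

Thus an expander tracks as well as a single agent, to leading order. So does the last network at $\rho=0$, although its diameter grows and, by (16) with $\mu\ge n$, its spectral gap tends to zero.

For objectives that are only $L$-Lipschitz, apply Theorem 1 with $H=2L$ and Theorem 2 with $H=L$. At $\rho=0$ we have $S=1$. In the regime of Corollary 2, the optimal final-iterate error is therefore $\Theta(\sqrt{LM\varepsilon})$ on every connected graph.

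## VI. Conclusions

We have determined the minimax DFFR for slowly drifting convex objectives, up to absolute constants, for every connected network and every forgetting factor. The network enters through the concentration of its Lipschitz functions. One function value per agent per iteration is enough to attain the optimal rate, and the DFFR vanishes whenever a known bound on the drift does.

Two regimes remain open. Below the dimension $C_2\ln(2n\mu)$, we have determined the exponent of $\varepsilon$ but not the dependence on $G$ and $\rho$. When the drift is large enough that $\varepsilon P$ dominates $B(\varepsilon)$, the two bounds need not match.
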